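# Exact Weights and Optimal Data Processing for Conditional and Unique Information Groups-Decomposition Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causal graph with hidden variables limits how much information several groups of variables can hold about a common target. Chicharro and Nguyen expressed these limits as groups-decomposition inequalities, with conditional and unique information terms, and gave sufficient conditions for their validity. We determine all valid weights. For every directed acyclic graph, target and conditioning set, a nonnegative combination of such terms is bounded by the conditional entropy of the target, or by the information in the ancestors of the groups, if and only if the weights satisfy explicit packing constraints. With the same weights, each unique information term can be raised to a *screening information*. This is the largest quantity obeying the relevant data processing inequality, and it is the limit of an increasing sequence of convex programs. The stronger inequality rejects a distribution that has exactly the entropies of a compatible one and that the unique information terms do not detect. We also lift the restrictions on which ancestors can be omitted from the groups, which gives an observable mutual information as upper bound. The weights of this version are proved optimal whenever each variable has its own active path to the target.

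**Keywords:** causal discovery; hidden variables; entropic inequalities; unique information; data processing inequality; common information

**MSC:** 62H22; 62D20; 94A15; 94A17

## 1. Introduction

When some variables of a system are hidden, conditional independencies may say little about its causal structure [1]. Inequalities between information measures supply further tests: a graph is rejected if the data violate an inequality that holds in all of its models [2]. Such a test gains power when its weights or its terms are increased, or when its upper bound is lowered.

Steudel and Ay [3] bounded a weighted sum of the informations that groups of variables have about a target, with weights set by the overlaps of their ancestral sets. Chaves et al. [4] obtained better weights in common-ancestor graphs by retaining only the ancestors shared with the target. Chicharro and Nguyen [5] extended the theorem of [3] to conditioning sets and allowed certain ancestors to be omitted. They also proved a data processing inequality for the unique information of [6] and used it to eliminate hidden variables. Chicharro [7] later introduced more general terms, defined by minimizing information over distributions with shared marginals. The conditions in [3–5] are sufficient ones. They depend on choices of subgraphs and of auxiliary hidden groups, and [5] leaves open how the resulting inequalities compare.

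Here we improve the main theorem of [5] in three respects.

First, we find the *exact weights* (Theorem 2). Each conditional or unique information term is assigned a set of nodes, its core, which is read from the graph. A weighted sum of terms is bounded in all models if and only if the cores satisfy a packing condition. No assumption is made on the graph or on the position of the target.

Second, we *enlarge the terms* without changing the weights. The screening information dominates every bound that can be deduced from the same independencies, whether or not it is defined through shared marginals. It can equal the full conditional entropy of the target when the unique information vanishes (Proposition 1).

Third, we *lower the upper bound* by allowing arbitrary ancestors to be omitted (Proposition 2). This step is short, and its unconditional case is essentially known. The substantive part is its converse for a target inside the graph (Proposition 3).

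Section 2 collects the earlier results that we use. Section 3 presents the new results, and Section 4 discusses their scope. The longer proofs are in Appendices A–D.

## 2. Previous Work on Information Measures and Causal Graphs

All variables take finitely many values, and information is measured in bits unless stated otherwise. The target $\mathbf Y$ and the conditioning set $\mathbf Z$ are disjoint.

### 2.1. Mutual Information and Independence

We use two standard consequences of the chain rule; see Lemma 1 of [5].

**Lemma 1.** *(i) If $\mathbf Y\perp\mathbf A\mid\mathbf B,\mathbf Z$, then $I(\mathbf Y;\mathbf A|\mathbf Z)\le I(\mathbf Y;\mathbf B|\mathbf Z)$. (ii) If $\mathbf A\perp\mathbf C\mid\mathbf B$, then $I(\mathbf Y;\mathbf A|\mathbf B)\le I(\mathbf Y;\mathbf A|\mathbf B,\mathbf C)$.*

### 2.2. Unique Information

Let $\mathbf E\subseteq\mathbf Z$ and let $\mathbf A$ be disjoint from $\mathbf Z$. The conditional unique information [5,6] of a distribution $P$ is

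$$I(\mathbf Y;\mathbf A\backslash\backslash(\mathbf Z\setminus\mathbf E)\,|\,\mathbf E)=\min_Q I_Q(\mathbf Y;\mathbf A|\mathbf Z),\tag{1}$$

where $Q$ agrees with $P$ on $(\mathbf Y,\mathbf A,\mathbf E)$ and on $(\mathbf Y,\mathbf Z)$. Enlarging $\mathbf E$ adds constraints, so it cannot decrease (1). For $\mathbf E=\mathbf Z$ the value is $I(\mathbf Y;\mathbf A|\mathbf Z)$.

If $\mathbf Y\perp\mathbf A\mid T,\mathbf E$, then (1) is at most $I(\mathbf Y;T|\mathbf Z)$. This follows from Proposition 2 of [5]; see also the triangle inequality of [8]. It is the property by which a hidden variable $T$ is eliminated.

### 2.3. Causal Graphs

Let $G$ be a directed acyclic graph (DAG) with node set $\mathcal X$. We identify nodes with their variables. The parents of $v$ are $\mathbf{Pa}_v$, and $an(\mathbf A)$ is the set of ancestors of $\mathbf A$, including $\mathbf A$. A *model* of $G$ is a distribution, on any finite alphabets, that factorizes along $G$. Every model can be written as $v=f_v(\mathbf{Pa}_v,N_v)$ with independent finite noises $N_v$. We put $N_{\mathbf B}=(N_v)_{v\in\mathbf B}$.

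A path is *$\mathbf Z$-active* if its colliders lie in $an(\mathbf Z)$ and its other nodes lie outside $\mathbf Z$. Two sets are *d-separated* by $\mathbf Z$ if no such path joins them. For disjoint sets, d-separation is equivalent to conditional independence in every model [9]. Two nodes of $an(\mathbf Z)\setminus\mathbf Z$ are d-separated by $\mathbf Z$ exactly when $\mathbf Z$ separates them in the moral graph of $an(\mathbf Z)$, which joins adjacent nodes and nodes with a common child [10].

### 2.4. Groups-Decomposition Inequalities

Consider groups $\mathbf A_1,\dots,\mathbf A_n\subseteq\mathcal X$ with union $\mathbf A_{[n]}$. Obtain $G'$ from $G$ by deleting the arrows that leave some subset of $\mathbf Z$. For $Z_j\in\mathbf Z$, put $\mathbf V_j=an_{G'}(Z_j)\cap an_{G'}(\mathbf A_{[n]})$. The $j$-th *augmented set* of $\mathbf A_i$ is $an_{G'}(\mathbf A_i)$ if $\mathbf Z$ d-separates this set from $\mathbf V_j$, and $an_{G'}(\mathbf A_i)\cup\mathbf V_j$ otherwise. Let $d_i$ be the largest number of groups, $\mathbf A_i$ among them, whose $j$-th augmented sets share a node for some $j$. If $\mathbf Z=\varnothing$, the ancestral sets themselves are used.

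**Theorem 1.** *(Chicharro and Nguyen, Theorem 2 of [5]): Let $\mathbf W\subseteq an_{G'}(\mathbf A_{[n]})$ consist of descendants in $G'$ of a single node. Then every model of $G$ satisfies*

$$I(\mathbf Y;an_{G'}(\mathbf A_{[n]})\setminus\mathbf W\,|\,\mathbf Z)\ \ge\ \sum_{i=1}^n\frac1{d_i}\,I(\mathbf Y;an_{G'}(\mathbf A_i)\setminus\mathbf W\,|\,\mathbf Z).\tag{2}$$

When hidden variables remain, [5] applies data processing to reach testable inequalities of the form

$$H(\mathbf Y|\mathbf Z)\ \ge\ \sum_{i=1}^n w_i\,I(\mathbf Y;\mathbf A_i\backslash\backslash(\mathbf Z\setminus\mathbf E_i)\,|\,\mathbf E_i),\qquad w_i\ge0.\tag{3}$$

## 3. Results

Section 3.1 introduces the new terms. Section 3.2 treats arbitrary groups. Section 3.3 combines the two and characterizes the valid weights.

### 3.1. The Optimal Data Processing Inequality

A *list* is a sequence $\mathcal L=((\mathbf A^1,\mathbf E^1),\dots,(\mathbf A^m,\mathbf E^m))$ with $\mathbf A^k\cap\mathbf Z=\varnothing$ and $\mathbf E^k\subseteq\mathbf Z$. The terms in (3) correspond to lists with a single pair. Let $\mathbf O$ be the union of $\mathbf Y$, $\mathbf Z$ and the sets $\mathbf A^k$, and let $P$ be its law. Two terms of the known kind are

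$$\mathsf U(\mathcal L)=\max_k I(\mathbf Y;\mathbf A^k\backslash\backslash(\mathbf Z\setminus\mathbf E^k)|\mathbf E^k),\qquad 
\mathsf M(\mathcal L)=\min I(\mathbf Y;\tilde{\mathbf A}^1,\dots,\tilde{\mathbf A}^m|\mathbf Z).$$

The minimum is over joint laws in which $(\mathbf Y,\mathbf Z)$ keeps its law and each $(\mathbf Y,\tilde{\mathbf A}^k,\mathbf E^k)$ has the law of $(\mathbf Y,\mathbf A^k,\mathbf E^k)$. For disjoint sets $\mathbf A^k$, this is a minimization with shared marginals, in the spirit of [7].

A finite variable $T$, jointly distributed with $\mathbf O$, *screens* $\mathcal L$ if $\mathbf Y\perp\mathbf A^k\mid T,\mathbf E^k$ for every $k$. We define the *screening information* as

$$\mathsf J(\mathcal L)=\min\{I(\mathbf Y;T|\mathbf Z):\ T\text{ screens }\mathcal L\}.\tag{4}$$

Unlike (1), this minimization keeps the whole law $P$. It is modelled on Wyner's common information [11] and Winter's secret key cost [12], which have similar constraints but different objectives.

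A test needs lower bounds on (4), and we obtain them from convex programs. Fix $r\ge1$. Introduce variables $C=(C_{k,e,j})$, where $e$ runs over the values of $\mathbf E^k$ of positive probability, $1\le j\le r$, and $C_{k,e,j}$ has the alphabet of $\mathbf A^k$. Consider the laws $Q$ of $(\mathbf O,C)$ that have marginal $P$ and the following symmetry for all $k$ and $e$:

> Given $\mathbf E^k=e$, the law of $(\mathbf Y,\mathbf A^k,C)$ is invariant under permutations of $\mathbf A^k,C_{k,e,1},\dots,C_{k,e,r}$.

Let $\mathsf J_r(\mathcal L)$ be the minimum of $I_Q(\mathbf Y;C|\mathbf Z)$ over these laws. The constraints are linear, and the objective $H(\mathbf Y|\mathbf Z)-H_Q(\mathbf Y|C,\mathbf Z)$ is convex.

**Proposition 1.** *(Optimality and computation of the screening information):*

*(i) The minimum in (4) is attained. Any function of $P$ that is at most $I(\mathbf Y;T|\mathbf Z)$ whenever $T$ screens $\mathcal L$ is at most $\mathsf J(\mathcal L)$.*

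*(ii) $\mathsf U\le\mathsf M\le\mathsf J_1\le\mathsf J_2\le\dots\le\mathsf J$, and $\mathsf J_r\to\mathsf J$ as $r\to\infty$.*

*(iii) There is a distribution with $\mathsf U=\mathsf M=0$ and $\mathsf J=H(\mathbf Y|\mathbf Z)=1$.*

**Proof.** For (i) and (ii), see Appendix A. For (iii), let $a$ and $z$ be independent fair bits. Take $A=a$, $Z=z$, the integer sum $Y=a+z$, and the single pair $(A,\varnothing)$. Since $(Y,z)$ has the law of $(Y,a)$, the choice $\tilde A=z$ gives $\mathsf M=0$.

Now suppose that $Y\perp a\mid T$. Given $T=t$, the support of $(a,Y)$ is a product set. Either $a$ is constant on it, or $Y\in\{0,1\}\cap\{1,2\}$ and hence $a=1-z$. In both cases $a$ is a function of $(T,Z)$. It is also a function of $(Y,Z)$. Therefore $I(Y;T|Z)\ge H(a|Z)=1=H(Y|Z)$. □

Hierarchies of symmetric extensions are familiar from separability testing [13] and from the inflation technique [14]. Our convergence proof borrows the chain-rule argument of information-theoretic de Finetti theorems [15].

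### 3.2. Inequalities for Arbitrary Groups

For sets of nodes $\mathbf S$ and $\mathbf A$, let $an^{\mathbf S}(\mathbf A)$ consist of the nodes from which a directed path, possibly of length zero, leads into $\mathbf A$ without containing a node of $\mathbf S$. For $c\in\mathbf S$, put $R^{\mathbf S}(c)=an^{\mathbf S}(\mathbf{Pa}_c)$.

The *$\mathbf S$-blocks* are the classes of the smallest equivalence relation on $\mathcal X\setminus\mathbf S$ for which each $R^{\mathbf S}(c)$ lies within one class. An $\mathbf S$-block *reaches* $\mathbf A$ if it meets $an^{\mathbf S}(\mathbf A)$. The sets $R^{\mathbf S}(c)$ have union $an(\mathbf S)\setminus\mathbf S$. Hence, for $v\notin\mathbf S$,

$$\{v\}\text{ is a block if }v\notin an(\mathbf S),\qquad an^{\mathbf S}(v)\text{ lies in the block of }v\text{ if }v\in an(\mathbf S).\tag{5}$$

The following variant of the moralization argument [10] shows that blocks behave as independent sources.

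**Lemma 2.** *Fix a model and a value $s$ of $\mathbf S$ of positive probability.*

*(i) Given $\mathbf S=s$, every set $\mathbf A$ is a function of $N_{an^{\mathbf S}(\mathbf A)}$.*

*(ii) Given $\mathbf S=s$, the vectors $N_K$ of the different $\mathbf S$-blocks $K$ are mutually independent.*

*(iii) If all parents of nodes of $\mathbf B$ lie in $\mathbf B\cup\mathbf S$, then $N_{\mathbf B}\perp\mathcal X\mid\mathbf B,\mathbf S$.*

**Proof.** In the structural equations, replace every argument from $\mathbf S$ by its value in $s$, and call the solution $(v^s)_{v\in\mathcal X}$. For $v\notin\mathbf S$, the variable $v^s$ depends only on $N_{an^{\mathbf S}(v)}$. For $c\in\mathbf S$, the variable $c^s$ depends only on $N_c$ and $N_{R^{\mathbf S}(c)}$. Induction along a topological order shows that the events $\{\mathbf S=s\}$ and $\{c^s=s_c\text{ for all }c\in\mathbf S\}$ coincide, and that $v=v^s$ on them. This gives (i).

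It also shows that the conditional law of $N_{\mathcal X\setminus\mathbf S}$ is proportional to
$$\prod_{v\notin\mathbf S}P(n_v)\prod_{c\in\mathbf S}P\big(c^s=s_c\mid n_{R^{\mathbf S}(c)}\big).$$
Each factor involves at most one block, which gives (ii).

Given the values of all nodes, the noises are independent, and the law of $N_v$ depends only on the values of $v$ and $\mathbf{Pa}_v$. This gives (iii). □

**Proposition 2.** *(Decomposition of information for arbitrary groups): Let $\mathbf A_1,\dots,\mathbf A_n$ be any sets of nodes. Suppose that $w_i\ge0$ and*

$$\sum_{i:\ K\text{ reaches }\mathbf A_i}w_i\le1\qquad\text{for every }\mathbf Z\text{-block }K.\tag{6}$$

*Then every model of $G$ satisfies*

$$I(\mathbf Y;\mathbf A_{[n]}|\mathbf Z)\ge\sum_{i=1}^n w_i\,I(\mathbf Y;\mathbf A_i|\mathbf Z).\tag{7}$$

*In particular, (2) holds for every set $\mathbf W$.*

**Proof.** See Appendix B. □

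Thus all hidden ancestors can be removed at once, and the left side of (2) need not be relaxed to $H(\mathbf Y|\mathbf Z)$. Fractional weights are standard in Shearer-type inequalities [16]. For $\mathbf Z=\varnothing$, (7) is essentially the mutual information form of Finner's inequality [17,18]. Steudel and Ay [3] state it with weights $1/d_i$ for targets that depend on the system only through the groups.

The position of the target plays no part in (6). The next result shows that, for a wide class of graphs, nothing is gained by taking it into account.

**Proposition 3.** *(Optimality of the weights for a target inside the graph): Let the target be a node $Y$, and let the groups be disjoint from $\mathbf Z\cup\{Y\}$. Assume that each $a\in\mathbf A_{[n]}$ is joined to $Y$ by a $\mathbf Z$-active path in the graph obtained by deleting $\mathbf A_{[n]}\setminus\{a\}$. Then, for $w_i\ge0$, inequality (7) holds in every model of $G$ if and only if (6) holds.*

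**Proof.** See Appendix D. □

The assumption holds, for instance, when each variable of the collection is adjacent to $Y$ or shares with it a parent outside $\mathbf A_{[n]}\cup\mathbf Z$. Consider the triangle, in which each pair among $Y,V_1,V_2$ has its own hidden parent. There $I(Y;V_1)+I(Y;V_2)\le H(Y)$ [4]. With $I(Y;V_1,V_2)$ as upper bound, Proposition 3 shows that only the trivial weights $w_1+w_2\le1$ are valid.

Some assumption is needed. Take $X_i\to Y$ and $X_i\to V_i\leftarrow L$ for $i=1,2$, with $\mathbf A_i=\{X_i,V_i\}$ and $\mathbf Z=\varnothing$. Then $I(Y;\mathbf A_i)=I(Y;X_i)$. Unit weights are therefore valid, although the block $\{L\}$ reaches both groups.

### 3.3. Exact Weights for Conditional, Unique and Screening Information Terms

The *closure* of a pair $(\mathbf A,\mathbf E)$ is the pair $(\mathbf A,\bar{\mathbf E})$ with

$$\bar{\mathbf E}=\mathbf Z\cap an(\mathbf Y\cup\mathbf A\cup\mathbf E).$$

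Sets of this form are the canonical separators in the theory of inducing paths [19]. The *core* of the pair is

$$\mathbf B(\mathbf A,\mathbf E)=\{v\in an^{\mathbf Z}(\mathbf A):\ \text{the }\bar{\mathbf E}\text{-block of }v\text{ reaches }\mathbf Y\}.\tag{8}$$

The closure $\bar{\mathcal L}$ of a list is taken pair by pair. The core of a list is the union of the cores of its pairs. We can now state the main result.

**Theorem 2.** *(Complete characterization of the weights): Let $G$ be any DAG, with disjoint sets of nodes $\mathbf Y$ and $\mathbf Z$. Let $\mathcal L_1,\dots,\mathcal L_n$ be lists with cores $\mathbf B_1,\dots,\mathbf B_n$, whose union is $\mathbf B_{[n]}$. For $w_1,\dots,w_n\ge0$, the following statements are equivalent.*

*(a) Every $\mathbf Z$-block $K$ satisfies*
$$\sum_{i:\ \mathbf B_i\cap K\ne\varnothing}w_i\le1.$$

*(b) Every model of $G$ satisfies*
$$I(\mathbf Y;\mathbf B_{[n]}|\mathbf Z)\ge\sum_{i=1}^n w_i\,\mathsf J(\bar{\mathcal L}_i).$$

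*(c) Every model of $G$ satisfies*
$$H(\mathbf Y|\mathbf Z)\ge\sum_{i=1}^n w_i\,\mathsf U(\mathcal L_i).$$

**Proof.** See Appendix C. □

The inequality in (b) has a smaller left side and a larger right side than the one in (c). Condition (a) is therefore exact for every inequality between the two. This covers (3), the terms $\mathsf M(\mathcal L_i)$ and $\mathsf J_r(\bar{\mathcal L}_i)$, and any mixture of them. Cores consist of ancestors in every $G'$, so it also covers the upper bound $I(\mathbf Y;an_{G'}(\mathbf A_{[n]})|\mathbf Z)$. In particular, the pairs $(an_{G'}(\mathbf A_i)\setminus\mathbf Z,\mathbf Z)$ give the exact weights for (2) with $\mathbf W=\varnothing$.

It follows that every valid inequality of the form (3), however it was derived, is implied by (b). No search over subgraphs or auxiliary hidden groups is needed. Once the terms have been evaluated, the strongest test is one linear program: maximize their weighted sum subject to (a), and compare the value with $H(\mathbf Y|\mathbf Z)$. Condition (a) has at most $|\mathcal X|$ constraints, and they are found by reachability computations.

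An empty core leaves its weight unrestricted and so yields an equality constraint.

**Corollary 1.** *(A complete separation criterion for unique information): Let $\mathbf Y,\mathbf A,\mathbf Z$ be disjoint. The unique information (1) vanishes in every model of $G$ if and only if $\bar{\mathbf E}$ d-separates $\mathbf Y$ and $\mathbf A$.*

**Proof.** By Theorem 2 with $n=1$, (1) vanishes in every model if and only if the core is empty. The core is unchanged when both $\mathbf Z$ and $\mathbf E$ are replaced by $\bar{\mathbf E}$; see (A2). The term then becomes $I(\mathbf Y;\mathbf A|\bar{\mathbf E})$, which vanishes in every model exactly under d-separation. □

We now show that the larger terms add inferential power. Let $G$ have hidden roots $L_1,L_2,L,L'$ and arrows

$$L_i\to Y,\quad L_i\to V_i\quad(i=1,2),\qquad L\to V_1,V_2,Z,\qquad L'\to Y,Z.$$

The only $Z$-block with more than one node is $\{L,L'\}$. The pair $(V_i,Z)$ has core $\{L_i,L\}$, so conditional mutual information terms require $w_1+w_2\le1$. The pair $(V_i,\varnothing)$ equals its closure and has core $\{L_i\}$. Hence

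$$H(Y|Z)\ge\mathsf J(V_1,\varnothing)+\mathsf J(V_2,\varnothing).\tag{9}$$

If an arrow $Z\to Y$ were added, the closure would become $(V_i,Z)$, and even the unique information terms would require $w_1+w_2\le1$.

Define two distributions from independent fair bits, with $+$ denoting integer addition:

$$\begin{aligned}
P:&\quad V_i=(a,a',b_i),&&Z=(z,z'),&&Y=(a+z,\ a'+z',\ b_1\oplus b_2);\\
P':&\quad V_i=(g_i,l,m),&&Z=(l\oplus l',\ m'),&&Y=(g_1,g_2,l',m').
\end{aligned}$$

The second comes from a model of $G$, with $L_i=g_i$, $L=(l,m)$ and $L'=(l',m')$. Both have the following joint entropies. The construction uses the coincidence between dyadic and triadic distributions described in [20].

| Variables | $Y$ | $V_i$ | $Z$ | $Y,V_i$ | $Y,Z$ | $V_1,V_2$ | $V_i,Z$ | any three or four |
|---|---|---|---|---|---|---|---|---|
| Entropy | 4 | 3 | 2 | 6 | 5 | 4 | 5 | 6 |

Consequently $P$ satisfies every constraint, Shannon-type or not, that $G$ imposes on these entropies.

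Unique information terms do not detect $P$ either. Replacing $(a,a')$ by $(z,z')$ inside $V_1$ and $V_2$ preserves the law of $(Y,V_1,V_2)$. Under $P$ this gives $I(Y;V_i\backslash\backslash Z)=0$ and $I(Y;V_1,V_2\backslash\backslash Z)\le1$. Under $P'$ the last term is at least 2, because $(g_1,g_2)$ is independent of $Z$ and is a function both of $Y$ and of $(V_1,V_2)$. Thus no term of (3) with a group drawn from $\{V_1,V_2\}$ is larger under $P$ than under $P'$, and $P$ passes all such tests.

However, the proof of Proposition 1(iii) shows that under $P$, if $Y\perp V_i\mid T$, both $a$ and $a'$ are functions of $(T,Z)$. They are also functions of $(Y,Z)$, so $\mathsf J(V_i,\varnothing)\ge2$. Since $H(Y|Z)=3$, inequality (9) is violated by at least one bit, and $G$ is rejected.

## 4. Discussion

For a fixed target and conditioning set, Theorem 2 identifies all valid nonnegative weights when the upper bound is the conditional entropy of the target or the information in the ancestors. The answer is the same for unique information and for screening information. Passing to the larger terms therefore costs nothing in the weights, and it yields constraints that no analysis of the observed joint entropies can provide.

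Some questions remain open. For the observable upper bound in (7), we have determined the exact weights only under the assumption of Proposition 3. The screening information is optimal among bounds that use only the screening independencies, but a particular graph may constrain its hidden variables further. The necessity proofs choose the alphabets freely, so prescribed small alphabets might permit larger weights. Finally, the programs $\mathsf J_r$ grow quickly with $r$, and we have not studied their estimation from finite samples.

## Appendix A. Proof of Proposition 1(i) and (ii)

**Part (i).** Let $\mathcal C$ be the convex hull of the points

$$\Big(\Pi,\ H_\Pi(\mathbf Y|\mathbf Z),\ \sum_k I_\Pi(\mathbf Y;\mathbf A^k|\mathbf E^k)\Big),$$

where $\Pi$ runs over all laws on the alphabet of $\mathbf O$. These points form a compact set in a finite-dimensional space, so $\mathcal C$ is compact. Adjoining a finite variable $T$ to $\mathbf O$ amounts to writing $P$ as a finite mixture. Hence the points of $\mathcal C$ with first coordinate $P$ are exactly

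$$\Big(P,\ H(\mathbf Y|T,\mathbf Z),\ \sum_k I(\mathbf Y;\mathbf A^k|T,\mathbf E^k)\Big).\tag{A1}$$

The variable $T$ screens $\mathcal L$ exactly when the last coordinate is zero, as it is for $T=\mathbf O$. By compactness the minimum is attained. The second assertion follows by taking a minimizer.

**Part (ii).** The inequality $\mathsf U\le\mathsf M$ follows by discarding all but one $\tilde{\mathbf A}^k$.

Given a feasible law for $\mathsf J_1$, put $\tilde{\mathbf A}^k=C_{k,\mathbf E^k,1}$. This is a function of $(C,\mathbf Z)$. By the symmetry, $(\mathbf Y,\tilde{\mathbf A}^k,\mathbf E^k)$ has the law of $(\mathbf Y,\mathbf A^k,\mathbf E^k)$. Thus $\mathsf M\le\mathsf J_1$. Discarding the variables with $j=r+1$ gives $\mathsf J_r\le\mathsf J_{r+1}$.

Suppose that $T$ screens $\mathcal L$. Given $(T,\mathbf O)$, draw the variables $C_{k,e,j}$ independently with laws $P(\mathbf A^k|T,\mathbf E^k=e)$, fixed arbitrarily where undefined. Given $T$, $\mathbf Y$ and $\mathbf E^k=e$, the variable $\mathbf A^k$ has this same law and is independent of $C$. The required symmetry follows. By Lemma 1(i), $I(\mathbf Y;C|\mathbf Z)\le I(\mathbf Y;T|\mathbf Z)$. Hence the programs are feasible and $\mathsf J_r\le\mathsf J$.

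For convergence, take an optimal law for $\mathsf J_r$. Let $T_j$ collect the entries of $C$ whose last index is at most $j$. For $0\le j<r$, exchanging $\mathbf A^k$ with $C_{k,e,j+1}$ gives

$$I(\mathbf Y;\mathbf A^k|T_j,\mathbf E^k=e)=I(\mathbf Y;C_{k,e,j+1}|T_j,\mathbf E^k=e)\le I(\mathbf Y;T_{j+1}|T_j,\mathbf E^k=e).$$

Average over $e$ and sum over $j$ and $k$. By the chain rule, the total is at most $mH(\mathbf Y)$. Therefore some $j<r$ satisfies

$$\sum_k I(\mathbf Y;\mathbf A^k|T_j,\mathbf E^k)\le\frac{mH(\mathbf Y)}r,\qquad I(\mathbf Y;T_j|\mathbf Z)\le\mathsf J_r.$$

As $r\to\infty$, the corresponding points (A1) have a limit point in $\mathcal C$. It represents a screening variable $T$ with $I(\mathbf Y;T|\mathbf Z)\le\lim_r\mathsf J_r$. Thus $\mathsf J\le\lim_r\mathsf J_r$. □

## Appendix B. Proof of Proposition 2

Draw $\mathbf Y'$ from $P(\mathbf Y|\mathbf A_{[n]},\mathbf Z)$, independently of all noises given $(\mathbf A_{[n]},\mathbf Z)$. Replacing $\mathbf Y$ by $\mathbf Y'$ changes no term of (7).

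Fix a value $z$, and compute all informations given $\mathbf Z=z$. Number the $\mathbf Z$-blocks, write $N_k$ for the noise vector of block $k$, and let $F_i$ index the blocks that reach $\mathbf A_i$. Put $t_k=I(\mathbf Y';N_k|N_1,\dots,N_{k-1})\ge0$. Then

$$I(\mathbf Y';\mathbf A_i)\overset{(a)}\le\sum_{k\in F_i}I\big(\mathbf Y';N_k\,\big|\,(N_l)_{l\in F_i,\,l<k}\big)\overset{(b)}\le\sum_{k\in F_i}t_k.$$

Step (a) uses Lemma 2(i) and the chain rule. Step (b) uses Lemma 2(ii) and Lemma 1(ii). By (6),

$$\sum_iw_i\,I(\mathbf Y';\mathbf A_i)\le\sum_kt_k=I(\mathbf Y';N_{\mathcal X\setminus\mathbf Z})\le I(\mathbf Y';\mathbf A_{[n]}),$$

where the last step is Lemma 1(i), applicable by the construction of $\mathbf Y'$. Averaging over $z$ proves (7).

To deduce (2) for arbitrary $\mathbf W$, we verify (6) for the groups $an_{G'}(\mathbf A_i)\setminus\mathbf W$ and the weights $1/d_i$. Fix a $\mathbf Z$-block $K$ and let $S=\{i:K\cap an_{G'}(\mathbf A_i)\ne\varnothing\}$. Directed paths that avoid $\mathbf Z$ survive in $G'$, so every group reached by $K$ has its index in $S$. It suffices to show that $d_i\ge|S|$ for all $i\in S$.

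If $K$ is a single node, that node lies in all the ancestral sets indexed by $S$, and we are done. Otherwise $K\subseteq an(\mathbf Z)$. Choose $v\in K\cap an_{G'}(\mathbf A_{[n]})$ and $Z_j$ with $v\in R^{\mathbf Z}(Z_j)$, so that $v\in\mathbf V_j$. Each set $R^{\mathbf Z}(c)$ is connected in the moral graph of $an(\mathbf Z)$ with $\mathbf Z$ removed, and hence so is $K$. Thus no other node of $K$ is d-separated from $v$ by $\mathbf Z$. The $j$-th augmented set of every $\mathbf A_i$ with $i\in S$ therefore contains $v$, which gives $d_i\ge|S|$. □

## Appendix C. Proof of Theorem 2

For a pair $(\mathbf A,\mathbf E)$, every node of $\mathbf Z$ that is an ancestor of $\mathbf Y\cup\mathbf A\cup\bar{\mathbf E}$ belongs to $\bar{\mathbf E}$. Hence

$$an^{\bar{\mathbf E}}(\mathbf A)=an^{\mathbf Z}(\mathbf A),\qquad an^{\bar{\mathbf E}}(\mathbf Y)=an^{\mathbf Z}(\mathbf Y),\qquad R^{\bar{\mathbf E}}(c)=R^{\mathbf Z}(c)\ \text{ for }c\in\bar{\mathbf E}.\tag{A2}$$

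The proof rests on two lemmas. The first bounds a term by the information in its core, and the second provides the extremal models.

**Lemma A1.** *(Cores screen their lists): If $\mathbf B$ is the core of $\mathcal L$, then $an^{\mathbf Z}(\mathbf B)=\mathbf B$, and every model satisfies $\mathsf J(\bar{\mathcal L})\le I(\mathbf Y;\mathbf B|\mathbf Z)$.*

**Proof.** Fix a pair $(\mathbf A,\mathbf E)$ of $\mathcal L$. Let $\Phi$ be the union of the $\bar{\mathbf E}$-blocks that reach $\mathbf Y$, and let $\Psi$ be the union of the other $\bar{\mathbf E}$-blocks. The core of the pair is $an^{\mathbf Z}(\mathbf A)\cap\Phi$.

Take $v$ in this core and $u\in an^{\mathbf Z}(v)$. Clearly $u\in an^{\mathbf Z}(\mathbf A)$. If $v\in an(\bar{\mathbf E})$, then (5) places $u$ in the $\bar{\mathbf E}$-block of $v$. Otherwise that block is $\{v\}$, so $v$, and with it $u$, lies in $an^{\bar{\mathbf E}}(\mathbf Y)$. In both cases $u\in\Phi$. Taking the union over all pairs proves the first claim.

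Now condition on a value of $\bar{\mathbf E}$. By Lemma 2 and (A2):

- $N_\Phi$ and $N_\Psi$ are independent;
- $\mathbf Y$ is a function of $N_\Phi$;
- $\mathbf A$ is a function of $(N_{\mathbf B\cap\Phi},N_\Psi)$.

Conditioning further on $N_{\mathbf B}=(N_{\mathbf B\cap\Phi},N_{\mathbf B\cap\Psi})$ preserves the independence and makes $\mathbf A$ a function of $N_\Psi$. Thus $\mathbf Y\perp\mathbf A\mid N_{\mathbf B},\bar{\mathbf E}$. This holds for every pair, so $N_{\mathbf B}$ screens $\bar{\mathcal L}$.

By the first claim, the parents of nodes of $\mathbf B$ lie in $\mathbf B\cup\mathbf Z$. Lemmas 2(iii) and 1(i) now give
$$\mathsf J(\bar{\mathcal L})\le I(\mathbf Y;N_{\mathbf B}|\mathbf Z)\le I(\mathbf Y;\mathbf B|\mathbf Z).\qquad\square$$

**Lemma A2.** *(One extremal model for each block): For every $\mathbf Z$-block $K$ there is a model with $H(\mathbf Y|\mathbf Z)\le1$ in which (1) is at least 1 for all pairs whose core meets $K$.*

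**Proof.** Give each $v\in K$ an independent fair bit $s_v$. For $c\in\mathbf Z$, let $\Delta_c$ list the parities $s_u\oplus s_v$ with $u,v\in K\cap R^{\mathbf Z}(c)$. Let each node $x$ take the value

$$\Big((\Delta_c)_{c\in\mathbf Z\cap an(x)},\ (s_v)_{v\in K\cap an^{\mathbf Z}(x)}\Big).$$

The second entry is empty when $x\in\mathbf Z$. Each node can compute its value from those of its parents and its own bit, if it has one. So this is a model of $G$.

By the definition of blocks, $\mathbf Z$ determines all parities $s_u\oplus s_v$ within $K$. Conversely, it is a function of them. Given $\mathbf Z$, the vector $(s_v)_{v\in K}$ is therefore uniform on two complementary values. In particular, $H(\mathbf Y|\mathbf Z)\le1$.

Suppose that $v\in K\cap\mathbf B(\mathbf A,\mathbf E)$. Then $s_v$ is a function of $\mathbf A$. By (8) and (A2), the $\bar{\mathbf E}$-block of $v$ contains a node $u\in an^{\mathbf Z}(\mathbf Y)$. There is a chain from $v$ to $u$ in which consecutive nodes share a set $R^{\mathbf Z}(c)$ with $c\in\bar{\mathbf E}$. This chain lies in $K$. Hence $s_u$ is a function of $\mathbf Y$, and $s_u\oplus s_v$ is a sum of entries of the lists $\Delta_c$ with $c\in\bar{\mathbf E}$.

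Each such $c$ is an ancestor of $\mathbf Y$ or of $\mathbf A\cup\mathbf E$. We can therefore write $s_u\oplus s_v=\alpha\oplus\beta$, where $\alpha$ is a sum of parities recorded in $\mathbf Y$, and $\beta$ is a sum of parities recorded in $(\mathbf A,\mathbf E)$. The bit

$$\sigma=s_u\oplus\alpha=s_v\oplus\beta$$

is a function of $\mathbf Y$ and also a function of $(\mathbf A,\mathbf E)$. Since $\mathbf Z$ determines $\alpha$, we have $H(\sigma|\mathbf Z)=1$.

Regard $\sigma$ as a function of $\mathbf Y$, and let $Q$ be feasible in (1). The marginal on $(\mathbf Y,\mathbf A,\mathbf E)$ forces $\sigma$ to remain a function of $(\mathbf A,\mathbf E)$. The marginal on $(\mathbf Y,\mathbf Z)$ forces $H_Q(\sigma|\mathbf Z)=1$. Thus $I_Q(\mathbf Y;\mathbf A|\mathbf Z)\ge1$. □

**Proof of Theorem 2.** Assume (a). By Lemma A1, a $\mathbf Z$-block reaches $\mathbf B_i$ exactly when it meets $\mathbf B_i$. Proposition 2 therefore applies to the cores, and together with Lemma A1 it yields

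$$I(\mathbf Y;\mathbf B_{[n]}|\mathbf Z)\ge\sum_iw_i\,I(\mathbf Y;\mathbf B_i|\mathbf Z)\ge\sum_iw_i\,\mathsf J(\bar{\mathcal L}_i).$$

This is (b). Statement (b) implies (c) because $H(\mathbf Y|\mathbf Z)\ge I(\mathbf Y;\mathbf B_{[n]}|\mathbf Z)$ and $\mathsf J(\bar{\mathcal L}_i)\ge\mathsf U(\bar{\mathcal L}_i)\ge\mathsf U(\mathcal L_i)$. Finally, evaluating (c) on the model of Lemma A2 gives the constraint in (a) for the block $K$. □

## Appendix D. Proof of Proposition 3

Sufficiency is Proposition 2. For necessity, assume that (7) holds in every model, and fix a $\mathbf Z$-block $K$ that reaches some group.

If $K$ reaches $Y$, it meets the core of $(\mathbf A_i,\mathbf Z)$ whenever it reaches $\mathbf A_i$. Lemma A2 then gives the constraint (6) for $K$.

Assume from now on that $K$ does not reach $Y$. We will make $Y=1$ a rare event, so that mutual informations are governed by relative entropies. This device is known from work on strong data processing [21]. Here it has to be realized within $G$. Let $\mathbf D$ be the set of nodes reached by $K$, and put $\mathbf A_K=\mathbf A_{[n]}\cap\mathbf D$.

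**Choice of walks.** For $a\in\mathbf A_K$, work in the graph without $\mathbf A_{[n]}\setminus\{a\}$ and take an active path from $Y$ to $a$. Replace each collider outside $\mathbf Z$ by a round trip along a directed path to its first node in $\mathbf Z$. Keep only the part from the last visit to $Y$ until the next visit to $a$.

The result is a walk $\pi_a$ whose collider occurrences lie in $\mathbf Z$, whose other occurrences lie outside $\mathbf Z$, and whose interior avoids $\mathbf A_{[n]}\cup\{Y\}$. Call an occurrence a *source* if no arrow of the walk points into it. The walk consists of directed segments running from sources to colliders or endpoints.

Consecutive sources lie in a common set $R^{\mathbf Z}(c)$. Hence all sources lie in one block $K_a$, which reaches both $Y$ and $a$. In particular $K_a\ne K$. Both blocks meet $an^{\mathbf Z}(a)$, so (5) gives $a\notin an(\mathbf Z)$. Moreover, $a$ is not a source. Otherwise $K_a=\{a\}$ would reach $Y$, and then so would $K$.

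**The model.** Let $0<\delta\le\eta<1/2$. All fresh bits below are independent, and a *rare* bit equals 1 with probability $\delta$.

1. On each walk $\pi_a$, every source emits a bit that is relayed along its segments. The first source emits the value of $Y$ if it is $Y$, and a fresh rare bit otherwise. Each further source emits a fresh bit that equals 1 with probability $1-\eta$. Each collider records whether its two incoming bits agree. The bit delivered to $a$ is called $r_a$.
2. The value of $Y$ is the AND of a rare bit of its own and of all bits delivered to it.
3. Each $v\in K$ has a fresh bit $s_v$. One of these is rare, and the others equal 1 with probability $\eta$. If $K\subseteq an(\mathbf Z)$, the nodes of $K$ relay these bits, and each $c\in\mathbf Z$ records whether those from $K\cap R^{\mathbf Z}(c)$ all agree. In this case $K$ contains no node of $\mathbf A_{[n]}\cup\{Y\}$.
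4. Each $v\in\mathbf D$ computes a bit $\tau_v$. It is the OR of $s_v$ (if $v\in K$), $r_v$ (if $v\in\mathbf A_K$), and the bits $\tau_u$ of its parents $u\in\mathbf D$.

The value of $a\in\mathbf A_K$ is $\tau_a$ alone, and the rest of $\mathbf A_{[n]}$ is constant. Nodes of $\mathbf Z$ hold only their records. Every remaining node other than $Y$ holds all the bits that it handles. By the choice of walks, neither $Y$ nor a node of $\mathbf A_{[n]}$ has to pass on anything but its value. This is therefore a model of $G$.

**Estimates.** Let $\rho$ be the number of rare bits and $\mu$ the number of other fresh bits. Put $\kappa=\eta^\mu2^{-\rho}$ and $\varepsilon=(\mu+1)\eta$, and take $\eta$ small enough that $\varepsilon<1$. Let $z^*$ be the value of $\mathbf Z$ in which every record shows agreement. Let $x^*$ be the value of $\mathbf A_{[n]}$ in which all nodes of $\mathbf A_K$ equal 1. For every $a\in\mathbf A_K$,

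$$P(x^*,z^*|Y=1)\ge1-\varepsilon,\qquad P(x^*,z^*)\ge\kappa\delta,\qquad P(a=1|z^*)\le\rho\delta/\kappa.\tag{A3}$$

For the first bound, $Y=1$ says exactly that all rare bits in steps 1 and 2 equal 1. With conditional probability at least $1-\varepsilon$, the other walk bits are all 1 and all $s_v$ are 0. This produces $(x^*,z^*)$.

For the second bound, set all $s_v$ to 1 and all other fresh bits to 0.

For the third, setting every fresh bit to 0 shows that $P(z^*)\ge\kappa$. If $\mathbf Z=z^*$ and all rare bits vanish, then every bit vanishes. Hence $P(a=1,z^*)\le\rho\delta$.

In addition, every outcome of positive probability has probability at least $\kappa\delta^\rho$.

Use natural logarithms, and put $p=P(Y=1)>0$ and $\ell=\log(1/\delta)$. The left side of (7) is the expectation of $\log[P(\mathbf A_{[n]}|Y,\mathbf Z)/P(\mathbf A_{[n]}|\mathbf Z)]$. On $\{Y=0\}$, the ratio is at most $1/P(Y=0|\mathbf Z)$. Since $t\log(1/t)\le1-t$, this event contributes at most $p$. On $\{Y=1\}$, the ratio is at most $1/P(\mathbf A_{[n]},\mathbf Z)$. By (A3),

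$$I(Y;\mathbf A_{[n]}|\mathbf Z)\le p\,\big[(1+\rho\varepsilon)\ell+\log(1/\kappa)+1\big].\tag{A4}$$

If $K$ reaches $\mathbf A_i$, choose $a\in\mathbf A_i\cap\mathbf A_K$. The binary relative entropy satisfies $D(q\|q')\ge q\log(1/q')-\log2$. For small $\delta$, (A3) therefore gives

$$\begin{aligned}
I(Y;\mathbf A_i|\mathbf Z)&\ge P(Y=1,z^*)\,D\big(P_{a|Y=1,z^*}\,\big\|\,P_{a|z^*}\big)\\
&\ge p\,\big[(1-\varepsilon)(\ell-\log(\rho/\kappa))-\log2\big].
\end{aligned}\tag{A5}$$

Insert (A4) and (A5) into (7), divide by $p\ell$, and let $\delta\to0$ with $\eta$ fixed. We obtain

$$(1-\varepsilon)\sum_{i:\ K\text{ reaches }\mathbf A_i}w_i\le1+\rho\varepsilon.$$

Letting $\eta\to0$ proves (6). □
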